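# RECALL BEYOND THE RANK CONDITION IN ALTERNATING PROJECTION NEURAL NETWORKS WITH RANDOM LIBRARIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An alternating projection neural network (APNN) stores $N$ vectors in $L$ neurons and restores one of them from $P$ known elements. The classical convergence criterion requires $N\le P$. We remove this restriction for random libraries in which the vector to be recalled takes values in a finite alphabet. The projection matrix is retained and no hidden neurons are added.

We give an explicit capacity $N^*>P$. For bipolar vectors, $N^*\sim(9P^2L/2)^{1/3}$ as $P/L\to0$. When $P/L$ and $N/L$ have positive limits and the other stored vectors have independent symmetric subgaussian elements, a relaxed network with nonlinear neurons recalls exactly at every load below capacity. When the other vectors are Gaussian, the capacity is sharp: above it, no adaptive procedure succeeds with fewer than a constant times $P/\ln L$ passes through interconnects of polynomial accuracy. For bipolar vectors, a fixed sigmoid attains the order $(P^2L)^{1/3}$ down to cues of order $\ln L$. All results hold with high probability, and both networks operate synchronously from rest.

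## 1. INTRODUCTION

A content addressable memory should store many patterns and need little of a pattern in order to find it. The APNN of Marks, Oh, Atlas and Ritcey [1] ties these two quantities together. Its interconnect matrix $T$ projects onto the span of the columns of an $L\times N$ library matrix $F$. The main theorem of [1] states that clamping $P$ neurons restores a library vector if the corresponding rows $F_P$ have full column rank. The cue must therefore contain at least one element for every stored vector.

In this paper, we determine how far that requirement can be lowered when the library is random and the neurons make use of the alphabet. The results, stated precisely in Section 3, compare with earlier work as follows.

(a) The rank condition allows $N\le P$. For a bipolar vector stored among Gaussian ones, the convex saturation of [1] can extend unique recall by no more than a logarithmic factor, as follows from the face counts of Donoho and Tanner [2] (see Section 7). We obtain an explicit capacity for every finite alphabet. In the bipolar case it exceeds $P$ by a factor of order $(L/P)^{1/3}$.

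(b) Threshold networks with projection interconnects are classical [3-5]. Davis, Díaz and Wang [6] prove that such an iteration finds a bipolar vector in an otherwise Gaussian subspace, given a start correlated with it on a constant fraction of the elements. Spectral methods supply such a start for $N$ up to about $\sqrt L$ [6,7]. Our sigmoid network starts from a vanishing fraction of the elements, operates far beyond $N=\sqrt L$, and allows every stored vector to be bipolar.

(c) Message passing is known to be optimal, in several estimation problems, among first order methods run for a fixed number of iterations [8,9]. Our converse gives the exact threshold against arbitrary adaptive computation. At fixed load it covers order $L/\ln L$ passes, whereas $L$ passes suffice to read all of $T$. The query model and the use of rotational invariance follow Simchowitz, El Alaoui and Recht [10].

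Several other ideas are borrowed. The relaxed network adapts orthogonal, or vector, approximate message passing [11,12] to a matrix that depends on the signal. Its analysis uses a theorem of Dudeja, Sen and Lu [13]. The sigmoid analysis uses leave-one-out trajectories in the manner of [14]. Related effects of side information and of non-Gaussian moments occur in tensor PCA [15] and independent component analysis [16].

Section 2 defines the capacity and Section 3 states the theorems. Recall below capacity is proved in Section 4, failure above it in Section 5, and recall by the sigmoid network in Section 6. Supporting estimates are in the appendices.

## 2. AN OVERVIEW OF SCALAR ESTIMATION

Let $X$ have a law $\pi$ on a finite alphabet, with mean zero and variance one. Let $Z$ be an independent standard Gaussian. Given $Y=\gamma X+\sqrt\gamma Z$, the conditional mean of $X$ is $\mu_\gamma(Y)$, where

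$$\mu_\gamma(y)=\frac{E[Xe^{Xy-\gamma X^2/2}]}{E[e^{Xy-\gamma X^2/2}]}.$$

The derivative $\mu_\gamma'$ is the conditional variance, which is bounded. Write $\mathrm{mmse}(\gamma)=E(X-\mu_\gamma(Y))^2$. Comparison with the linear estimate $Y/(1+\gamma)$ gives $\mathrm{mmse}(\gamma)\le1/(1+\gamma)$.

For $0<P<L$ and $Q=L-P$, define

$$m(\gamma)=\frac QL\,\mathrm{mmse}(\gamma),\qquad \Xi(\gamma)=\frac1{m(\gamma)}-1-\gamma .$$

The *capacity* $N^*$ is given by

$$\frac{N^*}{L-N^*}=a^*:=\inf_{\gamma>0}\frac{\Xi(\gamma)}\gamma . \tag{1}$$

Thus $N^*/L$ depends only on $\pi$ and $P/L$.

**Lemma 1.** The function $\Xi$ is nondecreasing. The infimum in (1) is attained at some $\gamma_*\le\Gamma$, where $\Gamma$ depends only on $\pi$, and $N^*>P$. If $k\ge3$ is the first integer for which $\kappa=EX^k-EZ^k\ne0$, then as $P/L\to0$,

$$N^*\sim\frac{k-1}{k-2}\left[\frac{(k-2)\kappa^2}{(k-1)!}\,P^{k-2}L\right]^{1/(k-1)} . \tag{2}$$

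The proof is in Appendix A.

### Example

For equiprobable values $\pm1$, which we call *bipolar*, $k=4$ and $\kappa=-2$. Hence $N^*\sim(9P^2L/2)^{1/3}$. If $EX^3\ne0$, then $N^*\sim|EX^3|\sqrt{2PL}$. Substituting the Gaussian value $\mathrm{mmse}(\gamma)=1/(1+\gamma)$ in (1) gives $N^*=P$, the bound of [1].

## 3. THE NETWORKS AND THEIR CAPACITY

### Libraries and Passes

The entries of $F$ are independent, and identically distributed within each column. The first column $f$ is the *target*, with entries of law $\pi$. The other columns are the *companions*. Their entries are symmetric, have variance one, and have subgaussian norms bounded by a fixed constant. Bipolar, uniform and Gaussian companions are all allowed.

Let $T$ be the orthogonal projection onto the span of the columns. The *cue* $f^P$ consists of the first $P$ elements of $f$. The clamping operator $\eta$ overwrites the first $P$ elements of a vector with the cue. Scalar functions act elementwise.

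A *pass with tolerance* $\tau$ sends a vector $s$ through the interconnects and returns $Ts+e$, where $\|e\|\le\tau\|s\|$. Our recall theorems hold for all such errors, including zero error.

The positive constants $c,C$ may change from line to line. They never depend on $L,N,P$ or $\tau$.

### The Relaxed Network

Suppose that $P/L\to p\in(0,1)$ and $N/L\to\alpha\in(0,1)$. For this network, evaluate $m,\Xi,a^*$ at $P/L=p$. Put

$$a=\frac\alpha{1-\alpha},\qquad T^\theta=\theta T+(1-\theta)I,\qquad \theta=\frac1{1-\alpha}.$$

This is the relaxed matrix of [1], although we allow $\theta\ge2$. Set $\gamma_0=0$ and $\gamma_{t+1}=\Xi(\gamma_t)/a$. Starting from the input vector $i(0)=0$, iterate

$$s(t)=\frac{\eta\,\mu_{\gamma_t}(i(t))}{m(\gamma_t)}-i(t),\qquad i(t+1)=\frac1a\,T^\theta s(t). \tag{3}$$

Let $R$ round to the nearest letter of the alphabet. After $t_0$ steps, set $s=\eta R(i(t_0)/\gamma_{t_0})$ and continue with

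$$s\leftarrow\eta R(T^\theta s). \tag{4}$$

Each neuron uses only its own input, its element of the cue if it has one, and a preset schedule.

**Theorem 1 (recall below capacity).** Suppose that $a<a^*$, that is, $\lim N/L<\lim N^*/L$, and that $\tau\le1/L$. There is a $t_0$, independent of $L$, such that with probability tending to one the network (3)-(4) reaches $f$ exactly within $C\ln L$ iterations and remains there.

### Arbitrary Procedures

A *recall procedure* knows the cue and has access to $T$ only through passes. It may be randomized and adaptive, with unlimited memory and computation between passes.

**Theorem 2 (failure above capacity).** Let the companions be Gaussian and let $\delta>0$. There are constants $c,C$, depending only on $\pi$ and $\delta$, with the following property. Suppose that $M\ge1$, $0<\tau\le1$,

$$(1+\delta)N^*\le N\le(1-\delta)L,\qquad M\ln(L/\tau)\le cP .$$

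Then there is a randomized rule for errors of tolerance $\tau$ under which the output $\hat f$ of any procedure making $M$ passes satisfies $\|\hat f-f\|^2\ge cL$ with probability at least $1-C/L$.

The threshold of Theorem 1 therefore cannot be raised, for any alphabet or any $p$. Theorem 2 also applies when $P/L$ tends to zero.

### The Sigmoid Network

For bipolar targets, a simpler network works for much smaller cues. Let $\phi$ be smooth, odd, concave on $[0,\infty)$, and equal to one on $[u_0,\infty)$ for some $u_0<1$. This is the saturation of [1] with rounded corners and a gain $g=\phi'(0)>1$. Iterate

$$s(0)=\eta\,0,\qquad s(t+1)=\eta\,\phi(Ts(t)). \tag{5}$$

**Theorem 3 (small cues).** Let the target be bipolar and let $\tau\le L^{-2}$. There is a constant $K$, depending only on $\phi$ and the subgaussian bound, such that if

$$K\ln L\le P\le L/K,\qquad N\le(P^2L)^{1/3}/K,$$

then with probability at least $1-L^{-5}$ the network (5) reaches $f$ exactly within $C(N/P+\ln L)$ iterations and remains there.

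If the whole library is bipolar, a union bound shows that all $N$ vectors are recalled with probability at least $1-L^{-4}$. For example, $\sqrt L$ clamped neurons address order $L^{2/3}$ vectors, and $O(\ln L)$ clamped neurons address $L^{1/3}$ vectors.

## 4. CONVERGENCE BELOW CAPACITY

In this section we prove Theorem 1. We first show that a small fraction of wrong neurons is corrected, and then that (3) leaves only a small fraction wrong.

### Removal of the Last Errors

Write $T_{JJ}$ for the principal submatrix on a set $J$ of neurons.

**Lemma 2.** Fix $\delta>0$ and let $N\le(1-\delta)L$. With probability at least $1-CL^{-10}$, the least singular value of $F$ is at least $c\sqrt L$, and for all $1\le|J|\le cL$,

$$\Big\|T_{JJ}-\frac NL I\Big\|\le C\sqrt{\frac{|J|}L\ln\frac{eL}{|J|}} .$$

The same holds for the library of companions alone, with $N-1$ in place of $N$.

The proof is in Appendix B.

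**Lemma 3.** Under the hypotheses of Theorem 1 or Theorem 3, on the event of Lemma 2 and for large $L$, there is a $c_0>0$ with the following property. Once at most $c_0L$ neurons differ from $f$, each iteration of (4) or (5), respectively, at least halves their number.

*Proof:* Let $\tilde T$ be $T^\theta$ or $T$, respectively. Then $\tilde Tf=f$ and $\|\tilde T\|\le C$. Both nonlinearities are bounded and return a letter whenever their input is within a fixed distance $d$ of it. The pass error is less than $d/2$.

Let $J$ and $J^+$ be the sets of wrong neurons before and after an iteration. Then $\|s-f\|\le C\sqrt{|J|}$, and $\tilde T(s-f)$ has magnitude at least $d/2$ on $J^+$. Therefore

$$|J^+|\le C\,\|\tilde T_{J\cup J^+,J\cup J^+}\|^2\,|J| .$$

This first gives $|J\cup J^+|\le Cc_0L$. Lemma 2 then makes the norm as small as desired when $c_0$ is small. For (5) we also use the fact that $N/L$ is small when $K$ is large. ∎

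### Evolution of the Inputs

We use the following special case of the state evolution theorem for semi-random matrices in [13].

*Let $W=S\Psi S$, where $S$ is diagonal with independent uniform signs and $\Psi$ is a deterministic symmetric $L\times L$ matrix. Suppose that $\|\Psi\|=O(1)$ and $\operatorname{tr}\Psi^2/L\to\omega$. Suppose also that, for every $\varepsilon>0$, all entries of $\Psi$ and of $\Psi^2-(\operatorname{tr}\Psi^2/L)I$ are $O(L^{-1/2+\varepsilon})$.*

*Let $A_1,\dots,A_L$ be independent copies of a finite valued variable $A$, independent of $S$, and let $g_t(z,A)$ be Lipschitz in $z$. Put $z(0)=0$ and $z(t+1)=W\,(g_t(z_k(t),A_k))_k$. Put $Z_0=0$, and let $Z_{t+1}$ be centered Gaussian, independent of $A$, with variance $\omega Eg_t(Z_t,A)^2$. If $E\,\partial_zg_t(Z_t,A)=0$ for all $t\ge1$, then for each fixed $t$ the empirical law of $(z_k(t),A_k)$ converges in probability, in the quadratic Wasserstein distance, to the law of $(Z_t,A)$.*

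*Proof of Theorem 1:* Let $T'$ project onto the span of the companions, and put

$$\alpha'=\frac{N-1}L,\qquad W=\frac{T'-\alpha'I}\alpha .$$

Since the companions are symmetric, $W$ has the same law as $SWS$. By Lemma 2 and the identity

$$(T'-\alpha'I)^2=(1-2\alpha')(T'-\alpha'I)+\alpha'(1-\alpha')I,$$

the matrix hypotheses hold with $\omega=1/a$, outside events of summable probability.

The rows of $F$ are exchangeable, so we may choose the clamped set uniformly at random. We couple its indicator with independent Bernoulli($p$) variables $\chi_k$ so that they disagree in $o(L)$ places. Take $A_k=(f_k,\chi_k)$. Writing $m_t=m(\gamma_t)$ and $\Xi_t=\Xi(\gamma_t)$, let

$$g_t(z,x,\chi)=\frac{\chi x+(1-\chi)\mu_{\gamma_t}(\gamma_tx+z)}{m_t}-(\gamma_tx+z)-\Xi_tx .$$

Suppose that $Z_t$ has variance $\gamma_t$, and let $Y=\gamma_tX+Z_t$. The numerator $\bar X$ in this formula is the conditional mean of $X$ given $(Y,\chi,\chi X)$. Thus

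$$E\bar XX=E\bar X^2=1-m_t,\qquad E\bar XY=\gamma_t,\qquad E\,\partial_z\bar X=m_t .$$

Substitution gives $E\,\partial_zg_t=0$, $E[Xg_t]=0$ and $Eg_t^2=\Xi_t$. Hence $Z_{t+1}$ has variance $\Xi_t/a=\gamma_{t+1}$, and the quoted theorem applies.

We claim that, for each fixed $t$, in probability,

$$\|i(t)-\gamma_tf-z(t)\|=o(\sqrt L). \tag{6}$$

This holds for $t=0$. Assume it at $t$, and write $g_t$ also for the vector $(g_t(z_k(t),A_k))_k$. By Lipschitz continuity, $s(t)=\Xi_tf+g_t+o(\sqrt L)$. Since $Tf=f$,

$$i(t+1)=\gamma_{t+1}f+z(t+1)+\alpha^{-1}(T-T')g_t+o(\sqrt L).$$

The matrix $T-T'$ projects onto the vector $(I-T')f$, whose length is at least $c\sqrt L$ by Lemma 2. Moreover,

$$\langle f,(I-T')g_t\rangle=(1-\alpha')\langle f,g_t\rangle-\alpha\langle f,z(t+1)\rangle=o(L).$$

This proves (6) at $t+1$.

Finally, $\gamma_1>0$ and $\gamma_{t+1}\ge(a^*/a)\gamma_t$, so $\gamma_t\to\infty$. By (6), $\|i(t_0)/\gamma_{t_0}-f\|^2\le2L/\gamma_{t_0}$ with probability tending to one. For large $t_0$, rounding leaves at most $c_0L$ wrong neurons, and Lemma 3 completes the proof. ∎

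## 5. FAILURE ABOVE CAPACITY

We now prove Theorem 2. Each pass will be represented as one Gaussian observation of $f$ together with $O(\ln(L/\tau))$ further bits. An exact geometrical identity relates the total strength of these observations to the distance from $f$ to the subspace explored so far. Above capacity, that identity and the minimum mean square error prevent the strength from passing $\gamma_*$.

In this section $a=N/(L-N)$, so that $(1+\delta)a^*\le a\le C$. Since $P<N$, we have $Q\ge\delta L$ and $m(\gamma)\ge c$ on $[0,\Gamma]$. Replacing $\tau$ by $\tau/L$, we may assume $\tau\le1/L$. We may also assume that all vectors sent are nonzero, and we treat the output as pass number $M+1$. A small constant $\varepsilon$ is chosen first, and the constant in $M\ln(L/\tau)\le cP$ afterwards.

### The Error Rule

Replace the $t$-th vector $s_t$ by $\tilde s_t=s_t+(\tau/4)\|s_t\|\omega_t$, where the $\omega_t$ are independent uniform unit vectors.

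Starting from $V_0=\{0\}$, construct $T$-invariant subspaces as follows. Let $u_t$ be the unit vector along the component of $\tilde s_t$ orthogonal to $V_{t-1}$. Let $n_t$ be the unit vector along the component of $Tu_t$ orthogonal to $u_t$. Put

$$V_t'=V_{t-1}\oplus\mathbb Ru_t,\qquad V_t=V_t'\oplus\mathbb Rn_t .$$

On the plane of $u_t$ and $n_t$, the matrix $T$ projects onto a line, which is specified by one angle. Round each such angle to a multiple of $\tau/4$, and return the image of $\tilde s_t$ under the resulting operator on $V_t$. The error is at most $\tau\|s_t\|$.

Call the $\omega_t$ and the procedure's own random choices the *seed*. Then $u_{t+1}$ is determined by the cue, the seed, $n_1,\dots,n_t$ and the rounded angles.

### Geometry of One Pass

Let $f_t$ and $f_t'$ be the components of $f$ orthogonal to $V_t$ and $V_t'$. Put

$$r_t=\frac{\|f_t\|^2}L,\qquad r_t'=\frac{\|f_t'\|^2}L,\qquad c_t=\frac{\langle u_t,f_{t-1}\rangle}{\|f_{t-1}\|}.$$

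Condition on $f$, the seed and the exact results of earlier passes. Because the companions are Gaussian, the conditional law of $T$ is invariant under rotations that fix $f$ and every vector of $V_{t-1}$. On $V_{t-1}^\perp$, therefore, $T$ projects onto a uniformly distributed subspace of dimension $N-t+1$ containing $f_{t-1}$.

Write $u_t=c_tf_{t-1}/\|f_{t-1}\|+\sqrt{1-c_t^2}\,u'$. Then

$$Tu'=\beta_tu'+\sqrt{\beta_t(1-\beta_t)}\,v_t,\qquad \beta_t\sim\mathrm{Beta}\Big(\frac{N-t}2,\frac{L-N-t+1}2\Big).$$

Here $v_t$ is independent of $\beta_t$ and is a uniform unit vector in the space orthogonal to $V_t'$ and $f$, which has dimension $d_t=L-2t$. Setting $a_t=\beta_t/(1-\beta_t)$ and $\sigma_t=c_t/\sqrt{a_t}$, we obtain

$$n_t=\frac{\sigma_tf_t'/\|f_t'\|+v_t}{\sqrt{1+\sigma_t^2}} . \tag{7}$$

Thus $r_t'=r_{t-1}(1-c_t^2)$ and $r_t=r_t'/(1+\sigma_t^2)$. With $\vartheta_t=\sigma_t/\sqrt{r_t'}$, these relations become

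$$\frac1{r_t'}=\frac1{r_{t-1}}+a_t\vartheta_t^2,\qquad \frac1{r_t}=\frac1{r_t'}+\vartheta_t^2 . \tag{8}$$

For the rest of this section let $\gamma_t=\sum_{j\le t}\vartheta_j^2$. Summing (8) gives

$$\frac1{r_{t+1}'}-\Big(\frac1{r_0}+\gamma_t\Big)=\sum_{j\le t+1}a_j\vartheta_j^2 . \tag{9}$$

With probability at least $1-C/L$, for all $t\le M+1$,

$$|r_0-1|\le\varepsilon,\qquad |a_t/a-1|\le\varepsilon,\qquad |c_t|\ge\tau L^{-4}. \tag{10}$$

The first two bounds follow from Hoeffding's inequality and chi-square concentration, since $N$ and $L-N$ are large multiples of $M\ln L$. The third holds because a coordinate of the fresh vector $\omega_t$ has density at most $\sqrt L$.

### Reduction to Gaussian Observations

As long as (10) holds and $\gamma_t\le\gamma_*$, we construct a vector $y_t$. Let $\bar\vartheta_t$ be $\vartheta_t\sqrt{d_t/L}$ rounded toward zero to a multiple of $L^{-2}$, and write

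$$Y_t=\sum_{j\le t}\bar\vartheta_jy_j,\qquad \bar\gamma_t=\sum_{j\le t}\bar\vartheta_j^2 .$$

Note that $0\le\gamma_t-\bar\gamma_t\le Ct/L$.

Choose $\rho_t$ uniformly in $[\sqrt{d_t},\sqrt{d_t}+1/L]$ and put $\zeta_t=\rho_t\sigma_t-\bar\vartheta_t\|f_t'\|$. Then $|\zeta_t|\le C/L$. Independently choose a standard Gaussian vector $z_t'$ in $V_t'$, conditioned on two events: $\|z_t'\|^2\le4t$, and its component in the span of the projections of $f$ and $Y_{t-1}$ onto $V_t'$ has length at most $1/L$. That span has dimension at most two, so the conditioning event has probability at least $cL^{-2}$. Define

$$z_t=z_t'+\zeta_t\frac{f_t'}{\|f_t'\|}+\rho_tv_t,\qquad y_t=\bar\vartheta_tf+z_t .$$

By (7), the component of $y_t$ orthogonal to $V_t'$ is a positive multiple of $n_t$. Hence $y_t$ lies in $V_t$ and determines $n_t$.

By induction, $\|z_t\|^2=L+O(t)$, both $\langle z_t,f\rangle$ and $\langle z_t,Y_{t-1}\rangle$ are $O(1)$, and $\|Y_t\|\le C\sqrt L$. Put

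$$\ell=\frac1{1+\bar\gamma_t},\qquad \ell_0=\frac1{1/r_0+\gamma_t}.$$

Expanding the square gives

$$\|f-\ell Y_t\|^2=L\ell^2(r_0+\bar\gamma_t)+O(t)\ge L\ell_0-Ct, \tag{11}$$

where we have used $(r_0+\bar\gamma_t)(1/r_0+\bar\gamma_t)\ge(1+\bar\gamma_t)^2$.

Call the list of the $\bar\vartheta_j$ and the rounded angles, for $j\le t$, the *record*. There are at most $(L/\tau)^{Ct}$ records. For a fixed record, the *ideal model* is the one in which $y_j=\bar\vartheta_jf+z_j$ with independent standard Gaussian vectors $z_j$.

**Lemma 4.** Restricted to the event that the construction lasts for $t$ steps and produces a given record, the law of $(f,\text{seed},y_1,\dots,y_t)$ is at most $(L/\tau)^{Ct}$ times its law in the ideal model.

*Proof:* Condition on the past at step $j$, and decompose a standard Gaussian vector in the same way as $z_j$. The direction $v_j$ has the same law in both models. The law of $z_j'$ is at most $CL^2$ times its ideal law.

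The density of $\beta_j$ is at most $L$, and the derivative of $\sqrt{1/\beta-1}$ has magnitude at least $1/2$. Hence $\sigma_j$ has density at most $2L/|c_j|$. For the given value of $\bar\vartheta_j$, the pair $(\rho_j,\zeta_j)$ therefore has density at most $(L/\tau)^C$, by (10).

In the ideal model this pair consists of independent $\chi_{d_j}$ and standard Gaussian variables. Its density at the points in question is at least $c$. In both models, $v_j$, $z_j'$ and the pair are conditionally independent. Multiplying over $j$ proves the lemma. ∎

### The Estimation Bound

Fix a record and work in the ideal model. The basis $u_1,n_1,\dots,u_{t+1}$ of $V_{t+1}'$ is a function of the data, namely the cue, the seed and $y_1,\dots,y_t$. Given the data, the elements of $f$ are independent and bounded, with mean $\bar f=\eta\mu_{\bar\gamma_t}(Y_t)$. Let $x\ge1$. For any vector $h$ determined by the data, Hoeffding's inequality gives

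$$|\langle f-\bar f,h-\bar f\rangle|\le C\sqrt x\,\|h-\bar f\| \tag{12}$$

except with probability $2e^{-x}$. This implies $\|f-h\|^2\ge\|f-\bar f\|^2-Cx$.

Apply this to a $1/L$-net, in the coordinates of that basis, of a ball of radius $C\sqrt L$ in $V_{t+1}'$. The net has at most $L^{C(t+1)}$ points. We obtain

$$Lr_{t+1}'\ge\|f-\bar f\|^2-Cx . \tag{13}$$

Write $m=m(\bar\gamma_t)$. By orthogonality, $E\|\bar f-\ell Y_t\|^2=L(\ell-m)$. Given $f$, this norm is a $C$-Lipschitz function of a standard Gaussian vector. Its conditional mean square is a sum of independent bounded nonnegative variables. Gaussian concentration and Bernstein's inequality thus give

$$\|\bar f-\ell Y_t\|\le\sqrt{L(\ell-m)}+C\sqrt x$$

except with probability $2e^{-x}$. Combine this with (13) and with (12) for $h=\ell Y_t$. Except with probability $L^{C(t+1)}e^{-x}$,

$$\|f-\ell Y_t\|^2-Lr_{t+1}'\le\big(\sqrt{L(\ell-m)}+C\sqrt x\big)^2 . \tag{14}$$

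Take $x$ to be a large constant times $M\ln(L/\tau)$. Sum over $t$ and over records, using Lemma 4. With probability at least $1-1/L$ in the true model, (14) holds at every $t\le M$ reached by the construction.

### Completion of the Proof

Assume (10) and (14), and suppose that $\gamma_t\le\gamma_*$, as is true for $t=0$. We have $L(\ell-m)\ge P\,\mathrm{mmse}(\Gamma)$, and $x/P$ is as small as we wish. Hence (11) and (14) give

$$\ell_0-r_{t+1}'\le(1+\varepsilon)(\ell-m).$$

Also $|\ell_0-\ell|\le C\varepsilon$, and so $r_{t+1}'\ge m-C\varepsilon$. By (9) and the monotonicity of $\Xi$,

$$(1-\varepsilon)a\gamma_{t+1}\le\frac{\ell_0-r_{t+1}'}{\ell_0r_{t+1}'}\le(1+C\varepsilon)\frac{\ell-m}{\ell m}=(1+C\varepsilon)\,\Xi(\bar\gamma_t)\le(1+C\varepsilon)\,a^*\gamma_* .$$

Since $a\ge(1+\delta)a^*$, a small choice of $\varepsilon$ gives $\gamma_{t+1}\le\gamma_*$.

By induction $\gamma_{M+1}\le\gamma_*$, and (8) gives $r_{M+1}\ge c$. The target is thus at distance at least $c\sqrt L$ from $V_{M+1}$, while the output is within $\tau\|\hat f\|$ of that subspace. Theorem 2 follows. ∎

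## 6. CONVERGENCE DYNAMICS OF THE SIGMOID NETWORK

We prove Theorem 3 by following the state through three stages. Its amplitude first grows, its direction then drifts slowly toward the target, and it finally approaches the target in a bounded number of steps.

Put

$$\epsilon=\sqrt{(N+P)/L},\qquad \sigma=\sqrt{P/(N+P)} .$$

In this section $o(1)$ denotes a quantity that tends to zero uniformly as $K\to\infty$. The hypotheses give $\epsilon=o(\sigma^2)$ and $\ln L=o(P)$.

### Coefficient Notation

Write $Ts(t)=Fw(t)$. For $w\in\mathbb R^N$, and with $x$ distributed as a row of $F$, define

$$H(w)=(F^TF)^{-1}F^T\eta\phi(Fw),\qquad G(w)=E[x\,\phi(x\cdot w)],\qquad \xi=H-G .$$

Split $G(w)=\lambda(w)w+D(w)$, where $\lambda(w)=E\phi'(x\cdot w)$. Write $w=ze_1+v$ with $v\perp e_1$, and put $r=\|v\|$. With $U$ uniform on $[-1,1]$ and independent of $Z$, let

$$A(z,r)=E\phi'(Uz+rZ),\qquad B(z,r)=E\phi'(z+rZ).$$

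**Lemma 5.** For $\|w\|\le2$:

(i) $|D_n(w)|\le C|w_n|^3$, and the Jacobian of $(D_n)_{n\ge2}$ has norm at most $C\|v\|_\infty^2$.

(ii) $\lambda(w)=B+O(\|v\|_\infty^2)$ and $G_1(w)=z(A+O(\|v\|_\infty^2))$.

(iii) $A\ge B\ge0$. If $r$ is bounded away from zero, then $B\ge c$ and $A-B\ge cz^2$.

**Lemma 6.** With probability at least $1-CL^{-10}$, we have $\|F^TF/L-I\|\le C\epsilon$, the map $\xi$ is $C\epsilon$-Lipschitz on $\|w\|\le2$, and $b=F_P^Tf^P/L$ satisfies

$$b_1=P/L,\qquad \max_{n\ge2}|b_n|=o(b_1),\qquad \|b\|\le C\epsilon^2\sigma .$$

Both lemmas are proved in Appendix C. On this event, $\|w(t)\|\le2$ for all $t$, and

$$w(0)=\xi(0)=b+O(\epsilon\|b\|),\qquad w(t+1)=H(w(t))+O(L^{-2}).$$

### Growth of the Amplitude

Put $\beta=\|b\|$ and $q_0=b_1/\beta$. Then $\epsilon^3\le\beta=o(1)$ and $q_0\ge c\sigma$. By Lemmas 5 and 6,

$$w(t+1)=b+\Lambda_tw(t)+O(\epsilon\|w(t)\|+\epsilon\beta),$$

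where $\Lambda_t$ is diagonal, with entries $\lambda(w(t))+O(w_n(t)^2)=g+O(\|w(t)\|^2)$.

Write $w(t)=\Delta_tb+E_t$, where $\Delta_0=I$ and $\Delta_{t+1}=I+\Lambda_t\Delta_t$. Let $g_t=1+g+\dots+g^t$ and fix a small constant $\rho$. As long as $g_t\beta\le\rho$, induction gives

$$\|w(t)\|\le2g_t\beta,\qquad \Delta_t=g_t(I+O(\rho^2)),\qquad \|E_t\|\le C(t+1)\epsilon g_t\beta .$$

Indeed, the first bound at earlier times gives $\sum_j\|w(j)\|^2\le C\rho^2$. Products of consecutive $\Lambda_j$ therefore equal powers of $g$ up to factors $1+O(\rho^2)$.

Since $t\le C\ln(1/\epsilon)$, we have $\|E_t\|=o(\sigma)g_t\beta$, and hence $\|v(t)\|_\infty=o(q_0)g_t\beta$. It follows that the diagonal entries of $\Delta_t$ with $n\ge2$ agree up to a factor $1+o(q_0^2)$. At the last time $t_1$ with $g_t\beta\le\rho$, therefore,

$$c\le\|w\|\le1,\qquad cq_0\le z\le Cq_0,\qquad \|v\|_\infty=o(q_0), \tag{15}$$

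and $v$ is within $o(q_0)$ of a positive multiple of $b-b_1e_1$.

### Drift of the Direction

Put $q=z/r$. We choose a small constant $q_*$, then a small constant $\delta$, and finally $K$. If $q\ge q_*$ at time $t_1$, this stage is skipped. Otherwise $r\ge c$ at that time.

Let $h(r)=rB(0,r)=E[Z\phi(rZ)]$. This function is increasing, strictly concave and less than one, with $h(0)=0$ and $h'(0)=g$. It maps $[r_1,1]$ into itself when $r_1$ is small. On compact subintervals of $(0,\infty)$ it is a strict contraction in the variable $\ln r$.

For $n\ge2$, let $H^n$ be the map $H$ formed from the library with columns $1$ and $n$ deleted, using the same cue. Its coordinates $1$ and $n$ are set to zero. We define comparison trajectories from time $t_1$. The unit vector $y^n$ starts along $b$ with coordinates $1$ and $n$ set to zero. The radius $\bar r$ starts at the multiple of $1/L$ nearest to $r$. With $+$ denoting the next iterate,

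$$\bar r^+=h(\bar r),\qquad (y^n)^+=\frac{H^n(\bar ry^n)}{\|H^n(\bar ry^n)\|}.$$

For each fixed initial radius, this sequence depends only on the cue and the undeleted columns. At any of its points $\bar w=\bar ry^n$, the residual $\eta\phi(F\bar w)-FH^n(\bar w)$ has length at most $\sqrt L$ and is orthogonal to those columns. By independence, its inner product with column $n$ is $O(\sqrt{L\ln L})$. Its inner product with $f$ has magnitude at most $\sqrt{PL}+O(\sqrt{L\ln L})$. Hence

$$\|H(\bar w)-H^n(\bar w)\|\le C\sqrt{P/L}=C\epsilon\sigma . \tag{16}$$

A union bound makes (16) valid, with probability at least $1-L^{-10}$, for every $n$, every initial radius and the first $L$ steps.

We show that the following bounds persist while $q<q_*$:

$$q\ge c\sigma,\qquad |\ln(r/\bar r)|\le q,\qquad \|v/r-y^n\|\le\delta q\quad\text{for all }n\ge2 . \tag{17}$$

They hold at time $t_1$. Assume them at some step, and put $\omega=\delta^2q^2+\epsilon$. Since coordinate $n$ of $y^n$ vanishes, $\|v/r\|_\infty\le\delta q$, and so $\|y^n\|_\infty\le2\delta q$. Also $\|w-\bar w\|\le Cq$.

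*The first bound.* Both $G_1(\bar w)$ and $H_1^n(\bar w)$ vanish. By (16) and Lemma 6, $|\xi_1(w)|\le C\epsilon q$. Lemma 5 now gives

$$z^+=z(A+O(\omega)),\qquad r^+=r(B+O(\omega)).$$

Since $A-B\ge cq^2$ and $\epsilon=o(q^2)$, a small choice of $\delta$ yields

$$q(1+c_1q^2)\le q^+\le q(1+Cq^2). \tag{18}$$

*The second bound.* As $B$ is even in $z$, we have $\ln r^+=\ln h(r)+O(q^2)$. Thus $|\ln(r^+/\bar r^+)|\le(1-c)q+Cq^2\le q^+$ when $q_*$ is small.

*The third bound.* Let $V$ be $D+\xi$ with its first coordinate set to zero. On the segment from $w$ to $\bar w$, both $V$ and its Jacobian are $O(\omega)$. By (16), the vectors $v^+$ and $(y^n)^+$ point along $v/r+p$ and $y^n+\bar p$, where

$$p=\frac{V(w)+O(L^{-2})}{\lambda(w)r},\qquad \bar p=\frac{V(\bar w)+O(\epsilon\sigma)}{\lambda(\bar w)\bar r}.$$

The denominators are bounded below and differ by $O(q)$. Hence $\|p\|,\|\bar p\|\le C\omega$ and $\|p-\bar p\|\le C\omega q$. The directions of two vectors $x,x'$ differ by at most $\|x-x'\|/\sqrt{\|x\|\|x'\|}$. The new distance is therefore at most

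$$(1+C\omega)(\delta q+C\omega q)\le\delta q(1+c_1q^2)\le\delta q^+$$

for small $\delta$ and large $K$.

This proves (17). By (18), $q^{-2}$ falls by a constant at each step. Within $C/\sigma^2=C(1+N/P)$ steps we reach

$$z\ge cq_*,\qquad \|v\|_\infty\le C\delta . \tag{19}$$

If the stage was skipped, (19) follows from (15).

### Approach to the Target

Consider the planar map

$$\Phi(z,r)=(zA,rB)=\big(E\phi(z+rZ),\,E[Z\phi(z+rZ)]\big).$$

Every orbit with $z>0$ tends to $(1,0)$. To see this, note that the orbit is bounded and that $r/z$ does not increase. Since $A>1$ near the origin, $z$ stays bounded away from zero. If $r/z$ had a positive limit, Lemma 5(iii) would bound $B/A$ away from one, which is a contradiction. Thus $r\to0$. The lower limit of $z$ is then a positive fixed point of $\phi$, and so equals one.

Fix a small $\kappa_0>0$. By continuity and compactness, every orbit starting from $z\ge cq_*$ and $z^2+r^2\le4$ comes within $\kappa_0$ of $(1,0)$ in a bounded number of steps. By Lemmas 5 and 6, the true iteration satisfies

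$$(z^+,r^+)=\Phi(z,r)+O(\|v\|_\infty^2+\epsilon),\qquad \|v^+\|_\infty\le C(\|v\|_\infty+\epsilon).$$

For small $\delta$ and large $K$, it therefore reaches $\|w-e_1\|\le2\kappa_0$. Then $\|Ts-f\|\le4\kappa_0\sqrt L$, so the next state has at most $C\kappa_0^2L$ wrong neurons. Lemma 3 completes the proof of Theorem 3. ∎

## 7. NOTES

(a) Some restriction on the library is needed in order to go beyond the rank condition. If $F_Ph=0$ for a small $h\ne0$, replacing $f$ by $f+Fh$ changes neither $T$ nor the cue.

(b) The guarantee of [1] can be kept. Follow either network by the linear iteration $s\leftarrow\eta Ts$ with exact passes. This leaves $f$ fixed, and converges to $f$ whenever $F_P$ has full column rank.

(c) The comparison with convex saturation is obtained as follows. Let the target be bipolar and the companion matrix $F'$ Gaussian. Multiply row $k$ of $F'$ by $f_k$. If the $P$ clamped rows span a face of the convex hull of all $L$ rows, let $x\cdot h=d$ be a supporting hyperplane, scaled so that $h$ and $d$ are small. Then $(1-d)f+F'h$ is a second vector of the library span that agrees with the cue and lies in $[-1,1]^L$. By the weak neighborliness threshold of [2], this occurs once $N$ exceeds $(2+o(1))P\ln(L/P)$, in the limit $L\to\infty$ followed by $P/L\to0$.

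(d) Theorem 2 limits the number of passes and requires a positive tolerance. It does not restrict algorithms that read the whole matrix. With sufficiently precise data, lattice reduction finds a bipolar vector in a Gaussian subspace without a cue [17].

(e) For $P\ge L^{1/4}\ln L$, large $L$ and $N$ of order $(P^2L)^{1/3}$, the iteration count of Theorem 3 falls within the range of Theorem 2. In that range, with Gaussian companions and $\tau=L^{-2}$, no procedure using as few passes improves on the sigmoid's capacity by more than a constant factor.

(f) The converse is proved only for Gaussian companions. Attainment of the exact constant is proved only when $P/L$ and $N/L$ have positive limits. Sequential and delayed operation are not treated.

## APPENDIX A: *Properties of the Capacity*

*Proof of Lemma 1:* The identity $-\mathrm{mmse}'(\gamma)=E[\mathrm{Var}(X\mid Y)^2]$ from [18] and Jensen's inequality give $(1/\mathrm{mmse})'\ge1$. Thus both

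$$\Xi_0=\frac1{\mathrm{mmse}}-1-\gamma\qquad\text{and}\qquad \Xi=\Xi_0+\frac P{Q\,\mathrm{mmse}}$$

are nondecreasing.

Rounding $Y/\gamma$ to the nearest letter shows that $\mathrm{mmse}(\gamma)$ decays exponentially. For $\gamma\ge1$,

$$\frac{\Xi(\gamma)}\gamma\ge\frac LQ\Big(\frac1{\gamma\,\mathrm{mmse}(\gamma)}-2\Big),\qquad\text{while}\qquad \Xi(1)\le\frac L{Q\,\mathrm{mmse}(1)}.$$

Also $\Xi(\gamma)/\gamma\to\infty$ as $\gamma\to0$. The infimum is therefore attained in an interval $(0,\Gamma]$ depending only on $\pi$. Since $\Xi(\gamma)\ge(P/Q)(1+\gamma)$, we have $a^*>P/Q$, which means that $N^*>P$.

For the expansion, put $s=\sqrt\gamma$. The conditional mean of $X$ given $sX+Z=u$ is $s^{-1}\partial_u\ln\Lambda$, where

$$\Lambda=Ee^{suX-s^2X^2/2}=\sum_j\frac{s^jEX^j}{j!}He_j(u)$$

and the $He_j$ are the monic Hermite polynomials. For Gaussian $X$ the same expression equals $su/(1+s^2)$. The two series first differ at $j=k$, so the conditional mean differs from the linear estimate by

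$$\frac{\kappa s^{k-1}}{(k-1)!}He_{k-1}(u)+O\big(s^k(1+|u|)^k\big).$$

The remainder is uniform for $s\le1$, because boundedness of $X$ makes the $k$-th derivative in $s$ of the conditional mean $O((1+|u|)^k)$. The mean square of this difference equals $1/(1+\gamma)-\mathrm{mmse}(\gamma)$. Hence

$$\Xi_0(\gamma)\sim\frac{\kappa^2\gamma^{k-1}}{(k-1)!}\qquad(\gamma\to0).$$

As $P/L\to0$, it follows that $a^*\to0$. Since $\Xi_0$ is positive and nondecreasing on $(0,\Gamma]$, also $\gamma_*\to0$. Consequently

$$a^*\sim\min_{\gamma>0}\Big(\frac P{L\gamma}+\frac{\kappa^2\gamma^{k-2}}{(k-1)!}\Big),$$

and evaluating the minimum gives (2). ∎

## APPENDIX B: *Small Submatrices of the Interconnect Matrix*

We use two published results. First, an $n\times N$ matrix with independent symmetric, unit variance, uniformly subgaussian entries and $n\ge(1+\delta')N$ has least singular value at least $c\sqrt n$, except with probability $Ce^{-cn}$ [19]. Second, if $y$ has independent centered, unit variance, uniformly subgaussian entries, then

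$$|y^TGy-\operatorname{tr}G|\le C(\sqrt x\,\|G\|_{\rm F}+x\|G\|)$$

except with probability $2e^{-x}$ [20].

*Proof of Lemma 2:* Delete a set $J$ of at most $cL$ rows. The first result applies to the remaining companion matrix. By the second, the remaining part of $f$ is at distance at least $c\sqrt L$ from its span, and its length is $O(\sqrt L)$. Hence $F_{J^c}$ has least singular value at least $c\sqrt L$, except with exponentially small probability. If the allowed fraction of deleted rows is small, a union bound gives this for all such $J$, including the empty set.

Put $G_J=(F_{J^c}^TF_{J^c})^{-1}$ and $B_J=F_JG_JF_J^T$. Then $\|G_J\|\le C/L$. For a unit vector $v\in\mathbb R^J$, the vector $F_J^Tv$ is independent of $G_J$ and satisfies the hypotheses of the second result. Take $x=C|J|\ln(eL/|J|)$, and use a union bound over $J$ and over a $1/4$-net of vectors $v$. With probability at least $1-CL^{-10}$,

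$$\|B_J-(\operatorname{tr}G_J)I\|\le C\sqrt{x/L}\qquad\text{for all }J .$$

The difference $G_J-G_\emptyset$ has rank at most $|J|$ and norm at most $C/L$. We may therefore replace $\operatorname{tr}G_J$ by $b_0=\operatorname{tr}G_\emptyset$. The Woodbury identity gives $T_{JJ}=I-(I+B_J)^{-1}$, so

$$\Big\|T_{JJ}-\frac{b_0}{1+b_0}I\Big\|\le C\sqrt{x/L}.$$

Averaging over single neurons and using $\operatorname{tr}T=N$ shows that $b_0/(1+b_0)=N/L+O(\sqrt{\ln L/L})$. The proof for the companions alone is the same. ∎

## APPENDIX C: *Estimates for the Sigmoid Map*

*Proof of Lemma 5:* Define

$$\psi_n(S,t)=E\big[x_n\phi(S+x_nt)-t\phi'(S+x_nt)\big],$$

where the expectation is over $x_n$. Then $D_n(w)=E\psi_n(\sum_{j\ne n}x_jw_j,w_n)$. The function $\psi_n$ is odd in $t$, and its first derivative in $t$ vanishes at zero. Since the derivatives of $\phi$ are bounded,

$$|\partial_S^j\psi_n|\le C|t|^3\quad(j\le2),\qquad |\partial_t\psi_n|\le Ct^2 .$$

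Thus $|D_n|\le C|w_n|^3$ and $|\partial_nD_n|\le Cw_n^2$. For $j\ne n$, the centering of $x_j$ gives $|\partial_jD_n|\le C|w_j||w_n|^3$. Bounding the off-diagonal part by its Frobenius norm proves (i).

Because the target is bipolar, $G_1(w)=zE\phi'(Uz+x\cdot v)$. Replace the companion variables by Gaussians one at a time, in this expectation and in $\lambda$. The first three moments agree, so the total error is at most $C\sum v_n^4\le C\|v\|_\infty^2$. This proves (ii).

Let $p_r$ be the density of $rZ$, and put $\Psi(t)=E\phi'(t+rZ)$. This function is even, and for $t\ge0$,

$$\Psi'(t)=\int_0^1\phi''(u)\,[p_r(u-t)-p_r(u+t)]\,du\le0 .$$

If $r$ is bounded away from zero and $r,t\le2$, the bracket is at least $cut$, so $\Psi'(t)\le-ct$. Since $A-B=\int_0^1[\Psi(uz)-\Psi(z)]\,du$ and $B=\Psi(z)>0$, part (iii) follows. The case $r=0$ follows by continuity. ∎

*Proof of Lemma 6:* Bernstein's inequality on a net gives $\|F^TF/L-I\|\le C\epsilon$ and $\|F_P\|\le C\sqrt{N+P}$, except with probability $Ce^{-(N+P)}$. The latter bound gives the estimate for $\|b\|$. Subgaussian tails give $|b_n|\le C\sqrt{P\ln L}/L$ for all $n\ge2$.

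Let $x_k$ be the rows of $F$. Since $P/L\le\epsilon^2$, the Lipschitz bound will follow if, for each $y$ in a $1/4$-net of the unit sphere,

$$S(w)=\frac1L\sum_{k>P}\Big[(x_k\cdot y)^2\phi'(x_k\cdot w)-E\,(x\cdot y)^2\phi'(x\cdot w)\Big]$$

is $O(\epsilon)$ uniformly on $\|w\|\le2$.

For $j\ge2$, the $j$-th absolute moment of the increment of one summand between $w$ and $w'$ is at most $j!\,C^j\|w-w'\|^2$. Bernstein's inequality gives

$$|S(w)-S(w')|\le C\big(\|w-w'\|\sqrt{u/L}+u/L\big)$$

except with probability $2e^{-u}$. Likewise $|S(0)|\le C\epsilon$. Chain through nets of mesh $2^{-j}$, with $u=C(j+1)(N+P)$ at level $j$, and stop at mesh $\epsilon^3$. The increments sum to at most $C\epsilon+C\epsilon^2\ln^2(1/\epsilon)\le C\epsilon$. The failure probabilities, summed over all nets and all $y$, total at most $Ce^{-(N+P)}$.

It remains to treat $\|w-w'\|\le\epsilon^3$. The expectation changes by $O(\epsilon^3)$. The empirical sum changes by at most

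$$\frac C{\epsilon^2L}\sum_k|x_k\cdot(w-w')|+\frac CL\sum_k(x_k\cdot y)^2\,\mathbf 1\{|x_k\cdot y|>1/\epsilon\}.$$

The first term is $O(\epsilon)$ because $\|F\|\le2\sqrt L$. The second has mean $O(\epsilon)$, and Bernstein's inequality makes it $O(\epsilon)$ simultaneously for all $y$ in the net. ∎
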